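# Learning the Canonical RFSA from Quadratically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time algorithm (Sift) which identifies the canonical Residual Finite State Automaton (RFSA) of any regular language from a characteristic sample of at most $2(k+2)r^2$ examples. Here $k$ is the number of letters and $r$ is the number of states of this RFSA. Earlier bounds depend on the size of a minimal deterministic automaton, which can be exponential in $r$. The examples have length at most $2\ell+1$, where $\ell$ is the length needed to reach the states and to witness their properties. We show that the cardinality and the total size of the sample are both optimal up to a constant factor. We also show that canonical RFSA can be identified in polynomial time from samples of size polynomial in the minimal DFA if and only if $\mathrm{PSPACE}=\mathrm S_2^p$.

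**Key words:** regular inference, residual automata, characteristic samples.

## 1 Introduction

A regular language can be identified in polynomial time from any sample that contains a suitable *characteristic* sample, whose size is polynomial in the number $n$ of states of the minimal deterministic automaton (DFA) [Gol78, OG92]. Since $n$ is huge for many simple languages, Denis, Lemay and Terlutte proposed to learn the canonical RFSA instead [DLT00]. Its states are the prime residuals of the language, and their number $r$ can be logarithmic in $n$. Their main theorem says that the algorithm DeLeTe finds this automaton from a characteristic sample of cardinality polynomial in $n$, whose words may be exponentially long. They expected non determinism to lead to smaller samples in many cases, and they checked this on one family of languages.

The general bounds obtained since then still refer to a deterministic automaton. DeLeTe2 needs data polynomial in $n$, and returns an RFSA whose size lies between $r$ and $n$ [DLT04]. The algorithm NL\* finds the canonical RFSA with $O(n^2)$ equivalence queries and a number of membership queries cubic in $n$ [BHKL09, CHYS19], and query algorithms can be turned into algorithms that learn from characteristic samples [GM96]. Kasprzik derives the canonical RFSA from the minimal DFA of the mirror language [Kas10]. On the negative side, characteristic samples of total size polynomial in $r$ do not exist [DLT04]. This does not tell us whether an efficient learner needs *many* examples, or only *long* ones.

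We show here that few examples suffice. For every regular language on $k$ letters, our algorithm Sift has a characteristic sample of at most $2(k+2)r^2$ words. These words have length at most $2\ell+1$, where the *depth* $\ell$ of the language never exceeds the length of the longest word required in [DLT00]. The bound on lengths matters, since an artificially long example would give the learner as much time as it likes. To our knowledge, no polynomial time algorithm was known to need only data polynomial in $k$, $r$ and $\ell$. Sift does not explore the deterministic automaton. It isolates the prime residuals directly, and never creates a state for a composed one.

Notation is fixed in Sect. 2, and the depth is defined in Sect. 3. We describe the sample in Sect. 4.1 and the algorithm in Sect. 4.2, and we prove the main result in Sect. 4.4. In Sect. 5.1 we show that every learner needs $\Omega(kr^2)$ examples of length $\Omega(\ell)$ in the worst case. In Sect. 5.2 we return to the long words of [DLT00]: an efficient learner of canonical RFSA can do with data polynomial in $n$ exactly when PSPACE collapses to the class $\mathrm S_2^p$.

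## 2 Preliminary

### 2.1 Languages and Automata

Throughout, $\Sigma$ is an ordered alphabet with $k$ letters and $\varepsilon$ is the empty word. Words are compared by length first and lexicographically next, and *least* always refers to this order. The set of prefixes of the words of a language $L$ is $\mathit{pref}(L)$. A non deterministic automaton (NFA) is written $\langle\Sigma,Q,Q_0,F,\delta\rangle$, where $Q_0$ and $F$ are the sets of initial and terminal states.

The *residual* of $L$ by a word $u$ is $u^{-1}L=\{v\mid uv\in L\}$. A regular language has finitely many residuals, one for each state of its minimal complete DFA.

### 2.2 Learning Languages

A *sample* of $L$ is a pair $S=(S^+,S^-)$ of finite sets with $S^+\subseteq L$ and $S^-\cap L=\emptyset$. Its words are called *examples*. Its *cardinality* is the number of examples, and its *size* is the sum of $|w|+1$ over the examples $w$. In proofs we also use the infinite *complete sample* $\hat S=(L,\Sigma^*\setminus L)$.

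A *learner* maps every sample $S$ to an NFA consistent with $S$, that is, accepting all of $S^+$ and none of $S^-$. A sample $S_L$ of $L$ is *characteristic* for a learner if, on every sample of $L$ containing $S_L$, the learner returns the canonical RFSA of $L$ (defined below) up to isomorphism. It is *weakly characteristic* if, on every such sample, the learner returns some automaton recognizing $L$. As in the main theorem of [DLT00], no bound is placed on the time needed to build $S_L$.

## 3 RFSA

**Definition 1.** A word is *private* for a residual $P$ of $L$ if it belongs to $P$ and to no residual of $L$ strictly included in $P$. A residual is *prime* if it has a private word, and *composed* otherwise.

We say "prime" for "prime residual". By induction on inclusion, every residual of a regular language is the union of the primes it contains. If a prime is a union of residuals, then it is one of them.

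**Definition 2** ([DLT00])**.** The states of the *canonical RFSA* of a regular language $L$ are the primes of $L$. A state $P$ is initial if $P\subseteq L$ and terminal if $\varepsilon\in P$. For a letter $a$, the set $\delta(P,a)$ consists of the primes included in $a^{-1}P$.

This automaton recognizes $L$, and the language accepted from a state $P$ is $P$ itself [DLT02]. We write $r$ for its number of states.

For a prime $P$, let $u_P$ be the least word such that $u_P^{-1}L=P$, and let $v_P$ be the least private word of $P$. Put
$$U_L=\{u_P\mid P\text{ prime}\},\qquad X_L=\{\varepsilon\}\cup U_L\cup U_L\Sigma .$$
If $R$ is a residual and $P\not\subseteq R$, let $w(P,R)$ be the least word of $P\setminus R$.

**Definition 3.** The *depth* $\ell$ of $L$ is the greatest length of the words $u_P$, $v_P$ and $w(P,x^{-1}L)$, where $P$ is a prime and, in the last case, $x\in X_L$ and $P\not\subseteq x^{-1}L$. The empty language has depth $0$.

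*Example 1.* Let $\Sigma=\{0,1\}$ and $L_m=\Sigma^*0\Sigma^m0\Sigma^*$. Its residuals are $\Sigma^*$ and the languages
$$R_I=L_m\cup\bigcup_{i\in I}\Sigma^i0\Sigma^*,\qquad I\subseteq\{0,\dots,m\}.$$
They are distinct, since $\varepsilon\notin R_I$, and $1^i0\in R_I$ if and only if $i\in I$. So the minimal DFA has $2^{m+1}+1$ states. The same holds for the mirror language, which is $L_m$ again.

The primes are $R_\emptyset$, the $R_{\{i\}}$ and $\Sigma^*$. They are reached by $\varepsilon$, $01^{m-i}$ and $0^{m+2}$ respectively. A residual includes one of them exactly when it contains, respectively, $0^{m+2}$, $1^i0$ or $\varepsilon$. Hence $r=m+3$ and $\ell\le m+2$.

## 4 Learning the Prime Residuals Directly

### 4.1 A Characteristic Sample

Fix a regular language $L$. The sample depends on a finite set $H$ of words, which will be chosen in Sect. 4.4.

**Definition 4.** The sample $S(L,H)$ consists of the following words, labelled according to $L$:

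1. $u_P$, for every prime $P$;
2. $u_P\,w(P,x^{-1}L)$ and $x\,w(P,x^{-1}L)$, for every prime $P$ and every $x\in X_L$ such that $P\not\subseteq x^{-1}L$;
3. $u_{P'}v_P$, for all primes $P$ and $P'$;
4. $u_Pw$, for every prime $P$ and every $w\in H$.

Inclusions are estimated with a relation taken from [DLT00]: we write $u\prec_S y$ when there is no word $w$ with $uw\in S^+$ and $yw\in S^-$. Note that $u\prec_{\hat S}y$ means $u^{-1}L\subseteq y^{-1}L$.

**Lemma 1.** *Let $S$ be a sample of $L$. If $u^{-1}L\subseteq y^{-1}L$, then $u\prec_S y$. The converse holds when $S$ contains $S(L,H)$, $u\in U_L$ and $y\in X_L$.*

*Proof.* A word $w$ with $uw\in S^+$ and $yw\in S^-$ belongs to $u^{-1}L\setminus y^{-1}L$. For the converse, item 2 provides such a word whenever the inclusion fails. □

The algorithm maintains a list of the primes found so far, and a stack of words which the next prime has to avoid.

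**Definition 5.** A *configuration* is a pair $(U,W)$, where $U=(u_1,\dots,u_j)$ is a list of distinct words and $W$ is a stack of words. Fix a configuration, and let $S$ be a sample or the complete sample.

- The *type* of a word $y$ is $\tau_S(y)=\{u\in U\mid u\prec_S y\}$. Its *rank* $\rho_S(y)$ is the sum of the numbers $2^i$ such that $u_i\in\tau_S(y)$.
- A word $y$ is an *$S$-candidate* if
  - $yw\in S^-$ for every $w\in W$, and
  - there is a word $v$ such that $yv\in S^+$ and $uv\in S^-$ for every $u\in\tau_S(y)$.
- An *$S$-leader* is an $S$-candidate whose rank is minimum among the $S$-candidates.
- An *$S$-splitter* is a word $w$ such that $yw\in S^+$ and $zw\in S^-$ for two $S$-leaders $y$ and $z$.

When $S=\hat S$, we speak of *true* candidates, leaders and splitters, and we write $\tau$ and $\rho$ without subscript.

Suppose that $U\subseteq U_L$. Call a prime $P$ *known* if $u_P\in U$, and *leading* if $u_P$ is a true leader. Then $\tau(y)$ represents the known primes included in $y^{-1}L$. Thus $y$ is a true candidate exactly when $y^{-1}L$ is disjoint from $W$ and is not the union of the known primes it contains.

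**Lemma 2.** *Let $(U,W)$ be a configuration with $U\subseteq U_L$.*

*(a) For a prime $P$, the word $u_P$ is a true candidate if and only if $P$ is unknown and disjoint from $W$.*

*(b) The residual of a true leader is the union of a non empty family of leading primes.*

*(c) If there is a true splitter, the least one is $w(P,P')$ for two leading primes $P$ and $P'$.*

*(d) If there is a true candidate but no true splitter, the least true leader is $u_P$ for a leading prime $P$.*

*Proof.* (a) A prime is a union of known primes if and only if it is itself known.

(b) Let $y$ be a true leader. Its residual is the union of the primes it contains, but not of the known ones alone. So it contains an unknown prime.

Let $P$ be any unknown prime included in $y^{-1}L$. It is disjoint from $W$, so $u_P$ is a true candidate by (a). Moreover $\tau(u_P)\subseteq\tau(y)$. Since $y$ has minimum rank, the two types are equal. Hence $P$ is leading, and $P$ contains every known prime included in $y^{-1}L$. It follows that $y^{-1}L$ is the union of the unknown primes it contains, all of which are leading.

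(c) Let $w$ be the least true splitter, so that $w\in y^{-1}L\setminus z^{-1}L$ for two true leaders $y$ and $z$. By (b), there are a leading prime $P$ containing $w$ and a leading prime $P'\subseteq z^{-1}L$. Then $w\in P\setminus P'$. Every word of $P\setminus P'$ is a true splitter, so $w=w(P,P')$.

(d) All true leaders have the same residual. By (b) there is a leading prime $P$, so this residual is $P$. The word $u_P$ is a true leader, and it is the least word with residual $P$. □

An arbitrary sample may say very little about most of its prefixes. The next lemma shows that these prefixes do no harm, because missing examples can only raise the rank of a word or prevent it from being a candidate.

**Lemma 3.** *Let $(U,W)$ be a configuration with $U\subseteq U_L$ and $W\subseteq H$. Let $S$ be a sample of $L$ containing $S(L,H)$.*

*(a) There is an $S$-candidate if and only if there is a true candidate.*

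*(b) There is an $S$-splitter if and only if there is a true splitter, and the least ones are then equal.*

*(c) If there is a candidate but no splitter, the least $S$-leader is the least true leader.*

*Proof.* By Lemma 1, $\tau(y)\subseteq\tau_S(y)$ for every word $y$. Hence $\rho(y)\le\rho_S(y)$, and every $S$-candidate is a true candidate, with the same word $v$.

Now let $P$ be a prime such that $u_P$ is a true candidate. Lemma 1 gives $\tau_S(u_P)=\tau(u_P)$. By item 4 of Definition 4, $u_Pw\in S^-$ for every $w\in W$. By item 3, $u_Pv_P\in S^+$. If $u_{P'}\in\tau_S(u_P)$, then $P'\subsetneq P$, because $P'$ is known and $P$ is not. So $u_{P'}v_P\in S^-$, again by item 3. Thus $u_P$ is an $S$-candidate, and $\rho_S(u_P)=\rho(u_P)$.

If there is no true candidate, there is no $S$-candidate and the lemma holds. Otherwise there is a leading prime by Lemma 2(b), and (a) follows. Let $\rho_0$ be the rank of the true leaders. Every $S$-candidate $y$ satisfies $\rho_S(y)\ge\rho(y)\ge\rho_0$, with equality throughout when $y=u_P$ for a leading prime $P$. Therefore
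$$\{u_P\mid P\text{ leading}\}\ \subseteq\ \{S\text{-leaders}\}\ \subseteq\ \{\text{true leaders}\}.\tag{1}$$

By the second inclusion, every $S$-splitter is a true splitter. If there is a true splitter, the least one is $w(P,P')$ for leading primes $P$ and $P'$, by Lemma 2(c). It is an $S$-splitter, by the first inclusion and item 2 with $x=u_{P'}$. This proves (b). Finally, (c) follows from (1) and Lemma 2(d). □

### 4.2 The *Sift* Algorithm

The algorithm has two phases.

- The *search* phase looks for one word per prime. While the leaders disagree on some suffix, it pushes that suffix on the stack, which keeps only the candidates rejecting it. When the leaders agree, it selects one of them. When no candidate is left, it backtracks.
- The *building* phase applies Definition 2 to the selected words, with $\prec_S$ in place of inclusion.

The stack is reminiscent of a branch in the classification trees of [KV94]. Choosing least words, so that further examples cannot alter a run, is a classical device [OG92, GM96].

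> **Input:** a sample $S$.
>
> **Search phase**
>
> Let $U$ and $W$ be empty.
>
> **While** there is an $S$-candidate or $W$ is not empty **Do**
> - **If** there is no $S$-candidate **Then** *pop* the top word of $W$
> - **Else If** there is an $S$-splitter **Then** *push* the least $S$-splitter on $W$
> - **Else** *append* the least $S$-leader to $U$
>
> **End While**
>
> **Building phase**
>
> Let $A=\langle\Sigma,U,Q_0,F,\delta\rangle$, where $Q_0=\{u\in U\mid u\prec_S\varepsilon\}$, $F=U\cap S^+$ and $\delta(u,a)=\{u'\in U\mid u'\prec_S ua\}$.
>
> **Output:** $A$ if it is consistent with $S$, and the prefix tree automaton of $S^+$ otherwise.

### 4.3 Example

Let $L=a^*+b^*$ with $a<b$, and let $S$ consist of all words of length at most 2, correctly labelled. The primes are $a^*$ and $b^*$.

At first the leaders are $\varepsilon,a,b,aa,bb$. The least splitter is $a$, and it is pushed. The only remaining candidate is $b$, which is appended. No candidate is left, so $a$ is popped.

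The word $\varepsilon$ is now a candidate again, but its type is $\{b\}$, while the candidate $a$ has the empty type. Thus $a$ is the only leader, and it is appended. Then no candidate remains, and the building phase gives the canonical RFSA. The word $\varepsilon$, whose residual is composed, was never selected.

### 4.4 Results

**Lemma 4.** *On every sample $S$, Sift returns an automaton consistent with $S$, in time polynomial in $k$ and the size of $S$.*

*Proof.* The last test ensures consistency. Let $p=|\mathit{pref}(S^+)|$. Every candidate lies in $\mathit{pref}(S^+)$. A word of $U$ belongs to its own type, so it is not a candidate. Hence there are at most $p$ appends.

Suppose that a splitter $w$ is pushed, with $yw\in S^+$ and $zw\in S^-$ for leaders $y$ and $z$. This changes no type and creates no candidate. It removes $y$ from the candidates and keeps $z$. So a maximal sequence of consecutive pushes has fewer than $p$ terms and is followed by an append. There are therefore at most $p^2$ pushes, and at most as many pops.

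The splitters and the words $v$ of Definition 5 are suffixes of words of $S^+$. Each iteration thus takes polynomial time, and so do the building phase and the last test. □

The rules of the search phase also define a sequence of configurations when $S$ is replaced by $\hat S$. We call this sequence the *ideal run*, and we let $H_L$ be the set of words pushed during it.

**Lemma 5.** *Let $L\neq\emptyset$. Every configuration of the ideal run satisfies $U\subseteq U_L$, and the run stops with $U=U_L$. The set $H_L$ has at most $r-1$ words, each of length at most $\ell$.*

*Proof.* By induction and Lemma 2(a,d), every appended word is $u_P$ for an unknown prime $P$. So $U\subseteq U_L$ throughout, and there are at most $r$ appends. By Lemma 2(c), every pushed word has length at most $\ell$.

Write $W=(w_1,\dots,w_t)$ from bottom to top. Define the *level* of an unknown prime $P$ as the least $i$ such that $w_i\in P$, or as $t+1$ if $P$ is disjoint from $W$. Put
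$$\Phi=|U|+\text{the number of distinct levels of unknown primes}.$$
We always have $\Phi\le r$, and $\Phi=1$ at the start. Consider the three operations.

- An append increases $|U|$ by one and removes at most one level. So $\Phi$ does not decrease.
- A pop occurs only when no unknown prime has level $t+1$, by Lemma 2(a). The primes of level $t$ are disjoint from the shorter stack, so they keep the level $(t-1)+1$. Lower levels are not affected, and $\Phi$ is unchanged.
- A push adds a word of $P\setminus P'$, where $P$ and $P'$ are unknown primes of level $t+1$, by Lemma 2(a,c). Afterwards $P$ has level $t+1$ and $P'$ has level $t+2$. Lower levels are not affected, so $\Phi$ increases by one.

Hence there are at most $r-1$ pushes, and at most as many pops. The run therefore stops. At that point $W$ is empty and there is no true candidate, so every prime is known by Lemma 2(a). □

**Theorem 1.** *Sift is a polynomial time learner. Let $L$ be a regular language on $k$ letters, of depth $\ell$, whose canonical RFSA has $r$ states. There is a sample $S_L$ of at most $2(k+2)r^2$ examples, each of length at most $2\ell+1$, such that Sift returns the canonical RFSA of $L$ on every sample of $L$ containing $S_L$.*

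*Proof.* The first claim is Lemma 4. If $L=\emptyset$, there is never a candidate, and the empty sample is characteristic. Otherwise let $S_L=S(L,H_L)$.

We have $|X_L|\le(k+1)r+1$, and the pair $(P,x)$ with $x=u_P$ does not occur in item 2 of Definition 4. By Lemma 5, the four items give at most
$$r+2(k+1)r^2+r^2+r(r-1)=2(k+2)r^2$$
words. Each is a word of $X_L$ followed by a word of length at most $\ell$, so its length is at most $2\ell+1$.

Let $S$ be a sample of $L$ containing $S_L$. Every configuration of the ideal run satisfies $U\subseteq U_L$ and $W\subseteq H_L$. By Lemma 3, in such a configuration Sift takes the same step on $S$ as on $\hat S$, and it stops on one exactly when it stops on the other. By induction, the run on $S$ is the ideal run. It ends with $U=U_L$.

By Lemma 1, the state $u_P$ of $A$ is initial if and only if $P\subseteq L$, and $u_{P'}\in\delta(u_P,a)$ if and only if $P'\subseteq a^{-1}P$. By item 1, $u_P$ is terminal if and only if $\varepsilon\in P$. So $A$ is the canonical RFSA of $L$. It recognizes $L$, hence it is consistent with $S$ and is returned. □

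**Remarks**

- Every sample satisfying Definitions 4 and 5 of [DLT00] contains a word of length at least $\ell$. Indeed, its examples have each $u_P$ as a prefix and each $v_P$ as a suffix. They also have a suffix in $P\setminus R$ for every non empty residual $R\not\supseteq P$, and $|w(P,\emptyset)|\le|v_P|$. So our longest example exceeds twice the length of theirs by at most one letter.
- For the language $L_m$ of Example 1, Theorem 1 gives at most $8(m+3)^2$ examples of length at most $2m+5$. The definitions of [DLT00] require at least $2^m$ examples: each word of $0\Sigma^m$ is the least word reaching its residual, so it must be a prefix of a positive example.

## 5 Lower Bounds

### 5.1 The Number and the Length of the Examples

The next result holds whatever the running time of the learner, and even if the learner may return any automaton for the target. Its proof combines the averaging argument used for non-clashing teaching [KSZ19] with counters modulo prime numbers, as in [Hig97, DLT00].

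**Theorem 2.** *There is a constant $r_0$ with the following property. Let $k\ge2$, $r\ge r_0$ and $2\log_2r\le\ell\le2^{\sqrt r/5}$ be integers. For every learner, there is a regular language on $k$ letters, with at most $r$ primes and depth at most $\ell$, for which every weakly characteristic sample contains at least $kr^2/1152$ examples of length at least $\ell/2$.*

*Proof.* **Parameters.** Let $s=2^b$ be the greatest power of two such that $12s\le r$. Then $s>r/24$. Put $h=2b+3$ and $M=\ell-h+1$. We have $h\le2\log_2r$, so $1\le M\le2^{\sqrt s}$.

Let $p_1<p_2<\cdots$ be the odd prime numbers. Take $j\ge0$ maximal with $p_1\cdots p_j\le M$, and then $i\ge0$ maximal with $2^ip_1\cdots p_j\le M$. Put $N=2^ip_1\cdots p_j$. Then $M/2<N\le M$, which gives
$$\ell/2\le h+N-1\le\ell.\tag{2}$$
By the prime number theorem, the product of the odd prime numbers up to $\sqrt s$ exceeds $2^{\sqrt s}$ when $r_0$ is large enough. Hence $2^i<p_{j+1}\le\sqrt s$. The set $\Pi=\{2^i,p_1,\dots,p_j\}$ thus consists of distinct positive integers at most $\sqrt s$. Its sum is at most $s$, and its least common multiple is $N$.

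**The languages.** Let $0$ and $1$ be two letters of $\Sigma$, and let $B=\{0,1\}^b$. Choose distinct words $c_p\in B$ for $p\in\Pi$. Put
$$K_p=\{0^t\mid p\nmid t+1\},\qquad K=\bigcup_{p\in\Pi}K_p=\{0^t\mid N\nmid t+1\}.$$
For $Z\subseteq B\Sigma B$, define
$$L_Z=00\,(B\Sigma BK\cup Z0^*)\ \cup\ 01BK\ \cup\ \bigcup_{v\in B}10\,vv\,0^*\ \cup\ \bigcup_{p\in\Pi}11\,c_pK_p .$$

**Number of primes.** Let $\mathcal F$ consist of the following languages:

- $\{0,1\}^dK$, for $0\le d\le b$;
- $z0^*$, for the binary words $z$ of length at most $b$;
- $(0^t)^{-1}K_p$, for $p\in\Pi$ and $0\le t<p$.

These are residuals of $L_Z$, by words beginning with $01$, $10$ and $11$ respectively. There are at most $(b+1)+2s+s\le4s$ of them.

The class of unions of members of $\mathcal F$ is closed under taking residuals. It contains the residual of $L_Z$ by every word of $00B\Sigma\cup\{01\}\cup10B\cup11B$. Every word of $\mathit{pref}(L_Z)$ longer than $b+2$ has a prefix in this set, so its residual is a union of members of $\mathcal F$. The other words of $\mathit{pref}(L_Z)$ are binary, and there are fewer than $8s$ of them. Thus $L_Z$ has at most $4s+8s\le r$ primes.

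**Depth.** The words of $L_Z$ have only zeros after position $h$. Moreover, if $|x|\ge h$, then $x\in L_Z$ if and only if $x0^N\in L_Z$. This has two consequences.

- A word $u\in\mathit{pref}(L_Z)$ of length at least $h+N$ has the form $u'0^N$, and $u'$ has the same residual as $u$.
- A word $w$ of length at least $h+N$ which lies in some residual has the form $w'0^N$, and $w'$ lies in exactly the same residuals as $w$.

So the least words of Definition 3 have length at most $h+N-1$. By (2), the depth is at most $\ell$.

**Averaging.** We may assume that every $L_Z$ has a weakly characteristic sample, since the statement is trivial otherwise. Choose one, $S_Z$, with as few examples of length at least $\ell/2$ as possible.

For $z\in B\Sigma B$, put $D_z=00z(0^*\setminus K)$. These $ks^2$ sets are non empty and pairwise disjoint. Their words have length at least $h+N-1\ge\ell/2$.

If $Z$ and $Z'$ differ exactly in $z$, then $L_Z$ and $L_{Z'}$ differ exactly on $D_z$. One of $S_Z$ and $S_{Z'}$ must then have an example in $D_z$. Otherwise their union would be a sample of both languages, and the automaton returned on it would recognize both. So, for each $z$, at least half of the samples $S_Z$ meet $D_z$. By averaging, some $S_Z$ meets at least $ks^2/2\ge kr^2/1152$ of the sets $D_z$. □

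In this range of parameters, the optimal worst case cardinality is therefore $\Theta(kr^2)$ and the optimal worst case size is $\Theta(kr^2\ell)$. Sift attains both.

### 5.2 Samples of Size Polynomial in the Minimal DFA

The depth can be superpolynomial even in the number $n$ of states of the minimal DFA [DLT00]. One may ask whether another efficient algorithm finds the canonical RFSA from data polynomial in $n$.

A problem $Y$ belongs to $\mathrm S_2^p$ [Can96, RS98] if there are a polynomial time predicate $V$ and a polynomial $g$ such that, with $y$ and $z$ ranging over $\{0,1\}^{g(|x|)}$,
$$x\in Y\Rightarrow\exists y\,\forall z\ V(x,y,z),\qquad x\notin Y\Rightarrow\exists z\,\forall y\ \neg V(x,y,z).$$
In either case we call the existentially quantified word a *winning word* for $x$. This class lies in the second level of the polynomial hierarchy, so $\mathrm{PSPACE}=\mathrm S_2^p$ would collapse the hierarchy.

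Several problems on RFSA are known to be PSPACE-complete [DLT02]. This alone does not answer the question, since the sample may carry the result of an arbitrarily long computation.

**Theorem 3.** *Fix an alphabet with at least two letters. The following are equivalent.*

*(i) There is a polynomial time learner for which every regular language has a characteristic sample of size polynomial in the number of states of its minimal DFA.*

*(ii) $\mathrm{PSPACE}=\mathrm S_2^p$.*

*Proof.* (i) ⇒ (ii). Deciding whether the intersection of the languages of given DFA over $\{0,1\}$ is empty is PSPACE-complete [Koz77]. By complementation, so is deciding whether $M_1\cup\dots\cup M_t=\{0,1\}^*$, where the $M_i$ are given by DFA. It suffices to place this last problem in $\mathrm S_2^p$. We may assume that no $M_i$ equals $\{0,1\}^*$, since this is easily tested.

Put $M_0=\{0,1\}^*$ and $x_i=0^i10$. Let $\varphi$ be the injective morphism with $\varphi(0)=00$ and $\varphi(1)=01$. Define
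$$R_i=11\,\varphi(M_i),\qquad L=\bigcup_{i=0}^tx_iR_i .$$
A DFA for $L$ can be built in polynomial time, and $x_i^{-1}L=R_i$. Every word of $L$ has exactly one occurrence of $11$. So every non empty residual included in $R_0$ is one of the $R_i$. Since $R_i\subsetneq R_0$ for $i\ge1$, the instance is positive if and only if $R_0$ is composed.

In the canonical RFSA of $L$, the union of the states in $\delta(Q_0,x_i)$ is $R_i$. In particular $R_i\in\delta(Q_0,x_i)$ whenever $R_i$ is prime. We claim that $R_0$ is composed if and only if
$$\delta(Q_0,x_0)\subseteq\bigcup_{i\ge1}\delta(Q_0,x_i).\tag{3}$$
If $R_0$ is prime, it belongs to the left side and not to the right side. If it is composed, every state on the left is a prime $R_i$ with $i\ge1$, and so belongs to the right side.

The predicate $V$ reads $y$ and $z$ as padded lists of words, a malformed list being empty. It labels all these words according to $L$, runs the learner on the resulting sample, and tests (3) on the output. If either list contains the words of a characteristic sample, the answer is correct whatever the other list is. By (i), such a list fits within a polynomial length, so it is a winning word in both cases.

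(ii) ⇒ (i). Let $Y$ be the set of pairs $(A,q)$ such that $A$ is a minimal complete DFA and the residual of its state $q$ is prime. Inclusions between states of $A$ can be computed in polynomial time. A private word can then be guessed letter by letter, while following it from all states at once. So $Y\in\mathrm{PSPACE}$ by Savitch's theorem, and (ii) provides $V$ and $g$ for $Y$.

The learner first runs the algorithm RPNI [OG92]. This gives, in polynomial time, a DFA consistent with the sample. The DFA recognizes the target whenever the sample contains a certain sample of size polynomial in $n$. The learner completes and minimizes this DFA, and numbers its states in the order of the least words reaching them. The result $A$ depends only on the recognized language.

For each state $q$, let $C_q$ be the set of examples, of either label, that lie in $\{0,1\}^{g(|(A,q)|)}$. The learner declares $q$ prime if
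$$\exists y\in C_q\ \forall z\in C_q\quad V((A,q),y,z).$$
It applies Definition 2 to the declared states, testing inclusions in $A$. It returns this automaton if it is consistent with the sample, and $A$ otherwise. All this takes polynomial time.

Take the characteristic sample of RPNI, and add one correctly labelled winning word for each state $q$ of the minimal DFA of the target. Its size is polynomial in $n$. On every sample of the target containing it, $A$ is this minimal DFA. If $q$ is prime, its winning word succeeds against every $z\in C_q$. If $q$ is composed, its winning word defeats every $y\in C_q$. So exactly the prime states are declared, and the canonical RFSA is returned. □

## 6 Remarks and Conclusion

The saving hoped for in [DLT00] holds for all regular languages as far as the number of examples is concerned: this number is quadratic in the size of the canonical RFSA, however large the minimal DFA is. The impossibility result of [DLT04] is thus due to the length of the words alone. On any class of languages whose depth is polynomial in $r$, Sift identifies the canonical RFSA in polynomial time from data polynomial in the size of this automaton.

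We do not claim that the sample $S_L$ can be computed in polynomial time from an automaton. Also, on a sample which is not characteristic, Sift only guarantees consistency, and it may return the prefix tree. It would be interesting to know whether its search for primes can be combined with the heuristics of DeLeTe2, so as to generalize well from random samples.

## References

[BHKL09] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *Proceedings of IJCAI 2009*, pages 1004–1009, 2009.

[Can96] R. Canetti. More on BPP and the polynomial-time hierarchy. *Information Processing Letters*, 57(5):237–241, 1996.

[CHYS19] K. Chubachi, D. Hendrian, R. Yoshinaka, and A. Shinohara. Query learning algorithm for residual symbolic finite automata. arXiv:1902.07417, 2019.

[DLT00] F. Denis, A. Lemay, and A. Terlutte. Learning regular languages using non deterministic finite automata. In *Proceedings of ICGI 2000*, LNCS 1891, pages 39–50, 2000.

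[DLT02] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. *Fundamenta Informaticae*, 51(4):339–368, 2002.

[DLT04] F. Denis, A. Lemay, and A. Terlutte. Learning regular languages using RFSAs. *Theoretical Computer Science*, 313:267–294, 2004.

[GM96] S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2):255–267, 1996.

[Gol78] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[Hig97] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–137, 1997.

[Kas10] A. Kasprzik. Learning residual finite-state automata using observation tables. arXiv:1008.1663, 2010.

[Koz77] D. Kozen. Lower bounds for natural proof systems. In *Proceedings of FOCS 1977*, pages 254–266, 1977.

[KSZ19] D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *Proceedings of ALT 2019*, 2019.

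[KV94] M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.

[OG92] J. Oncina and P. García. Inferring regular languages in polynomial update time. In *Pattern Recognition and Image Analysis*, pages 49–61, 1992.

[RS98] A. Russell and R. Sundaram. Symmetric alternation captures BPP. *Computational Complexity*, 7(2):152–162, 1998.
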